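# A Short Proof of the Consistency of the Recursive Fréchet Mean on the Grassmannian

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of subspaces can be averaged by moving the current estimate a fraction $1/k$ of the way toward the $k$-th sample. Chakraborty and Vemuri's weak consistency theorem states that this estimator converges in probability to the Fréchet expectation when the samples lie in a geodesic ball of radius less than $\pi/4$. We give a short proof by linear algebra, with no reduction to the sphere and no curvature comparison. Uniqueness of the mean, which is the main difficulty, is proved with a $2\times2$ block matrix. The same proof gives almost sure convergence, and it needs only the largest principal angle to the center to be bounded.

## 1. Introduction

In computer vision, image sets and videos are often modeled as linear subspaces, that is, as points of a Grassmann manifold. Their intrinsic average is the Fréchet mean (FM). Chakraborty and Vemuri [9] studied a recursive estimator of it, called GiFEE, which takes one geodesic step per sample. Their main theorem asserts its weak consistency on balls of radius less than $\pi/4$. Their argument passes through a chain of Grassmannians to a sphere, where a theorem of [16] is invoked. The details of one link, the case $p=n/2$, are deferred to later work.

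Inductive means have also been studied in general spaces. Sturm [17] treated nonpositive curvature. Ohta and Pálfia [14] allowed positive curvature, on sets small enough for the squared distance to be convex. This convexity can fail in the balls considered here. Arnaudon et al. [3] covered such balls by a supermartingale argument (see also Bonnabel [6]). They rely on Afsari's result [2] that the cost function has just one critical point in the ball, which is its global minimizer. Yokota [18] proved a strong law in CAT(1) spaces using a convex function due to Kendall. Recently, Boukhateb, Brunel and Stromme [7] obtained rates in that setting, and a more geometric proof of uniqueness. All of these works rest on comparison geometry.

In this paper, we represent the data by unitary matrices $X$ with positive definite Hermitian part. The critical point equation becomes $\mathbb E\log(Z^{-1}X)=0$, and the key step is to allow *non-unitary* $Z$. An integral formula shows that no solution lies on the boundary of the cone $Z+Z^*\succeq0$. Two distinct solutions would produce a boundary solution of twice the size, so there is at most one.

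Section 2 contains the theorem and its complete proof. Section 3 compares the proof with earlier ones and credits its ingredients, and Section 4 concludes.

## 2. Inductive Fréchet mean on the Grassmannian

We fix notation, state the theorem, prove it through four lemmas, and then specialize to finite samples.

### 2.1. Mathematical Preliminaries

**Subspaces.** Let $Grass(p,n)$ be the manifold of $p$-dimensional subspaces of $\mathbb R^n$. By the singular value decomposition, any $\mathcal X,\mathcal Y\in Grass(p,n)$ have orthonormal bases $\{x_j\}$ and $\{x_j\cos\theta_j+u_j\sin\theta_j\}$. Here $\theta_j\in[0,\pi/2]$ are the principal angles, and the $u_j$ with $\theta_j>0$ are orthonormal and orthogonal to $\mathcal X$. Write $\theta_{\max}(\mathcal X,\mathcal Y)$ for the largest angle. The geodesic distance is $d_{Gr}(\mathcal X,\mathcal Y)=(\sum_j\theta_j^2)^{1/2}$. If $\theta_{\max}<\pi/2$, the shortest geodesic is unique and is given by [1, 11]

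$$\Gamma(\mathcal X,\mathcal Y,t)=\operatorname{span}\{x_j\cos t\theta_j+u_j\sin t\theta_j\}.\tag{1}$$

**Unitary matrices.** Let $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$, and let $\|\cdot\|$ be the associated Frobenius norm. On the unitary group $\mathrm U(n)$, let $d(U,V)$ be the least length, in this norm, of a curve in $\mathrm U(n)$ from $U$ to $V$. We use the standard formula

$$d^2(U,V)=\sum_j\varphi_j^2,\tag{2}$$

where $e^{i\varphi_j}$, $|\varphi_j|\le\pi$, are the eigenvalues of $U^{-1}V$ (see, e.g., [13, Theorem 2.5]).

**Hermitian parts.** For a square matrix $W$, put $\Re W=(W+W^*)/2$. The symbols $\succ,\succeq$ denote the positive definite and semidefinite orders. If $\Re W\succ0$, then $W$ is invertible. For every invertible $W$,

$$\Re(W^{-1})=W^{-1}(\Re W)(W^{-1})^*.\tag{3}$$

Suppose that $\Re X\succ0$ and that $Z$ is invertible with $\Re Z\succeq0$. Then $\Re(X+sZ)\succ0$ for all $s\ge0$, so *$Z^{-1}X$ has no eigenvalue in $(-\infty,0]$*. Its principal powers and logarithm are therefore defined, and

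$$(Z^{-1}X)^{-t}Z^{-1}=\frac{\sin\pi t}{\pi}\int_0^\infty(X+sZ)^{-1}s^{-t}\,ds\qquad(0<t<1),\tag{4}$$

$$\log(Z^{-1}X)\,Z^{-1}=\int_0^\infty\Big(\frac{Z^{-1}}{1+s}-(X+sZ)^{-1}\Big)\,ds.\tag{5}$$

These are the scalar identities $w^{-t}=\frac{\sin\pi t}{\pi}\int_0^\infty\frac{s^{-t}}{w+s}ds$ and $\log w=\int_0^\infty(\frac1{1+s}-\frac1{w+s})ds$, evaluated at $Z^{-1}X$ and multiplied on the right by $Z^{-1}$.

### 2.2. The Inductive Fréchet Expectation

Let $\mathcal X,\mathcal X_1,\mathcal X_2,\dots$ be independent, with common distribution $P$ on $Grass(p,n)$. A *Fréchet expectation* of $P$ is a minimizer of $\mathcal Y\mapsto\mathbb E\,d_{Gr}^2(\mathcal Y,\mathcal X)$ over the whole Grassmannian. The estimator GiFEE is

$$M_1=\mathcal X_1,\qquad M_{k+1}=\Gamma\Big(M_k,\mathcal X_{k+1},\frac1{k+1}\Big).$$

**Theorem 1. (Consistency)** *Suppose that there are $\mathcal O\in Grass(p,n)$ and $r<\pi/4$ such that $\theta_{\max}(\mathcal O,\cdot)\le r$ on the support of $P$. Then $P$ has a unique Fréchet expectation $\mu$. Almost surely, every $M_k$ is well defined and $M_k\to\mu$. In particular, $M_k\to\mu$ in probability.*

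Since $\theta_{\max}\le d_{Gr}$, the hypothesis holds for every $P$ supported in a geodesic ball of radius less than $\pi/4$. Thus Theorem 1 contains [9, Theorem 1].

*Remark.* The distance $\sin\theta_{\max}$ also appears in [9], but the expectation in the theorem must be the Riemannian one. To see this, take lines in $\mathbb R^2$ at angles $0$ and $\pi/4$, with probabilities $2/3$ and $1/3$. GiFEE averages the angles and tends to $\pi/12$, whereas the mean squared sine is least at $\frac12\arctan\frac12$.

### 2.3. Proof of Theorem 1

Lemma 1 transfers the problem to $\mathrm U(n)$, and Lemma 2 confines the iterates. Lemma 3 gives uniqueness of the critical point, and Lemma 4 identifies it with the global minimizer. Throughout,

$$c=\cos2r>0,\qquad K=\{U\in\mathrm U(n):\Re U\succeq cI\}.$$

The set $K$ is compact. Let $R_{\mathcal Y}$ be the reflection equal to $I$ on $\mathcal Y$ and to $-I$ on $\mathcal Y^\perp$, and put $\Phi(\mathcal Y)=R_{\mathcal O}R_{\mathcal Y}\in\mathrm U(n)$.

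**Lemma 1.** *Let $\mathcal Y,\mathcal Z\in Grass(p,n)$, $U=\Phi(\mathcal Y)$ and $V=\Phi(\mathcal Z)$.*

*(a) $d^2(U,V)=8\,d_{Gr}^2(\mathcal Y,\mathcal Z)$.*

*(b) If $\theta_{\max}(\mathcal O,\mathcal Y)\le r$, then $U\in K$.*

*(c) If $U,V\in K$, then $\theta_{\max}(\mathcal Y,\mathcal Z)<\pi/2$ and $\Phi(\Gamma(\mathcal Y,\mathcal Z,t))=U(U^{-1}V)^t$.*

*Proof.* Take $x_j,u_j,\theta_j$ for the pair $(\mathcal Y,\mathcal Z)$. For each $\theta_j>0$, the matrix $U^{-1}V=R_{\mathcal Y}R_{\mathcal Z}$ rotates the plane spanned by $x_j,u_j$ through $-2\theta_j$. It is the identity on the orthogonal complement of these planes. Now (2) gives (a).

The same description for the pair $(\mathcal O,\mathcal Y)$ shows that each eigenvalue of $\Re U$ is $1$ or the cosine of twice a principal angle. This gives (b).

In (c), $-1$ is not an eigenvalue of $U^{-1}V$, so every $\theta_j<\pi/2$. By (1), replacing $\mathcal Z$ with $\Gamma(\mathcal Y,\mathcal Z,t)$ multiplies each rotation angle by $t$. ∎

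**Lemma 2.** *If $U,V\in K$ and $0\le t\le1$, then $G=U(U^{-1}V)^t\in K$.*

*Proof.* The matrix $G$ is unitary, and we may assume $0<t<1$. For $s\ge0$, the matrix $W=V+sU$ satisfies $\Re W\succeq c(1+s)I$ and $W^*W\preceq(1+s)^2I$. By (3), $\Re(W^{-1})\succeq\frac c{1+s}I$. Hence (4) gives

$$\Re G=\Re(G^{-1})\succeq\Big(\frac{\sin\pi t}\pi\int_0^\infty\frac{c\,s^{-t}}{1+s}\,ds\Big)I=cI.\qquad∎$$

Let $X$ be a random unitary matrix, of any size, with $\Re X\succeq cI$. A *root* for $X$ is an invertible matrix $Z$, not necessarily unitary, such that

$$\Re Z\succeq0\qquad\text{and}\qquad h(Z):=\mathbb E\log(Z^{-1}X)=0.$$

The expectation exists because the integrand is continuous in $X$, which ranges over a compact set.

**Lemma 3.** *(a) Every root satisfies $\Re Z\succ0$. (b) There is at most one root.*

*Proof.* (a) Suppose that $Z$ is a root and $\Re Z$ is singular. By (3), there is $v\ne0$ with $\Re(Z^{-1})v=0$. By (5) and (3), for every value of $X$,

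$$\operatorname{Re}\big(v^*\log(Z^{-1}X)Z^{-1}v\big)=-\int_0^\infty v^*\,\Re\big((X+sZ)^{-1}\big)\,v\,ds<0.$$

Taking expectations contradicts $h(Z)=0$.

(b) Suppose that $Z_1\ne Z_2$ are roots. For $\lambda\ge0$, put

$$S=\begin{pmatrix}I&\lambda I\\0&I\end{pmatrix},\qquad T=S(Z_1\oplus Z_2)S^{-1}=\begin{pmatrix}Z_1&\lambda(Z_2-Z_1)\\0&Z_2\end{pmatrix}.$$

The least eigenvalue of $\Re T$ is positive at $\lambda=0$. It is negative for large $\lambda$, since the coefficient of $\lambda$ in $\Re T$ is a nonzero Hermitian matrix of trace zero. Fix a $\lambda$ at which it vanishes. As $S$ commutes with $X\oplus X$,

$$\mathbb E\log\big(T^{-1}(X\oplus X)\big)=S\big(h(Z_1)\oplus h(Z_2)\big)S^{-1}=0.$$

Thus $T$ is a root for $X\oplus X$ with $\Re T$ singular, contradicting (a). ∎

From now on, $X=\Phi(\mathcal X)$, which lies in $K$ by Lemma 1(b). Define the continuous function

$$F(U)=\tfrac12\,\mathbb E\,d^2(U,X),\qquad U\in\mathrm U(n).$$

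By (2), $d^2(U,X)=-\operatorname{tr}\log^2(U^{-1}X)$ on the open set of pairs for which $-1$ is not an eigenvalue of $U^{-1}X$. Since $K$ is compact, $F$ is smooth near every unitary $U$ with $\Re U\succeq0$. At such a point, apply $\frac d{dt}\operatorname{tr}g(W_t)=\operatorname{tr}(g'(W_t)\dot W_t)$ with $g=-\frac12\log^2$ and $W_t=e^{-tA}U^{-1}X$. For skew-Hermitian $A$, this gives

$$\frac d{dt}\Big|_{t=0}F(Ue^{tA})=\mathbb E\operatorname{tr}\big(A\log(U^{-1}X)\big)=-\langle A,h(U)\rangle.\tag{6}$$

Taking $A=h(U)$ shows that *a minimizer $U$ of $F$ with $\Re U\succeq0$ is a root*.

**Lemma 4.** *The function $F$ has exactly one minimizer $\Lambda$ on $\mathrm U(n)$, and $\Lambda$ is the unique root.*

*Proof.* For $|\zeta|=1$, fold the complex plane onto a half-plane by reflection:

$$f_\zeta(z)=\begin{cases}z,&\operatorname{Re}(\bar\zeta z)\ge0,\\-\zeta^2\bar z,&\operatorname{Re}(\bar\zeta z)<0.\end{cases}$$

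This map is 1-Lipschitz, preserves the unit circle, and depends continuously on $\zeta$. If unitary matrices $U,V$ have orthonormal eigenbases $a_j,b_l$ with eigenvalues $\alpha_j,\beta_l$, then

$$\|f_\zeta(U)-f_\zeta(V)\|^2=\sum_{j,l}|f_\zeta(\alpha_j)-f_\zeta(\beta_l)|^2\,|a_j^*b_l|^2\le\|U-V\|^2.$$

So $f_\zeta$ does not increase the lengths of curves in $\mathrm U(n)$, and hence does not increase $d$. For $|\zeta-1|<c$ it fixes every matrix in $K$, so $F(f_\zeta(U))\le F(U)$.

Let $V$ be any minimizer of $F$; one exists by compactness. For $\zeta$ near $1$, the matrix $V_\zeta=f_\zeta(V)$ is also a minimizer. Since $\Re V_1\succeq0$, the matrix $V_1$ is a root, and $\Re V_1\succ0$ by Lemma 3(a). By continuity, $\Re V_\zeta\succ0$ for $\zeta$ near $1$. These $V_\zeta$ are therefore roots, and $V_\zeta=V_1$ by Lemma 3(b).

If $V$ had an eigenvalue $z$ with $\operatorname{Re}z<0$, then for $\zeta$ near $1$ the matrix $V_\zeta$ would multiply its eigenvector by $-\zeta^2\bar z$, which varies with $\zeta$. Hence $V=V_1$. Every minimizer is thus a root, and Lemma 3(b) finishes the proof. ∎

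*Proof of Theorem 1.* Put $X_k=\Phi(\mathcal X_k)$. By Lemmas 1 and 2 and induction, $M_k$ is well defined, $U_k=\Phi(M_k)$ lies in $K$, and

$$U_{k+1}=U_k\,(U_k^{-1}X_{k+1})^{1/(k+1)}.$$

By Lemma 2, the second $t$-derivative of $F(U(U^{-1}V)^t)$ is continuous on the compact set of $(U,V,t)\in K\times K\times[0,1]$. Let $2C$ bound its absolute value. Taylor's formula and (6) give

$$F(U_{k+1})\le F(U_k)-\frac{\langle\log(U_k^{-1}X_{k+1}),h(U_k)\rangle}{k+1}+\frac C{(k+1)^2}.$$

Set $Y_k=F(U_k)+C/k$. Since $X_{k+1}$ is independent of the earlier samples and $(k+1)^{-2}\le\frac1k-\frac1{k+1}$,

$$\mathbb E[Y_{k+1}\mid X_1,\dots,X_k]\le Y_k-\frac{\|h(U_k)\|^2}{k+1}.\tag{7}$$

A nonnegative supermartingale converges almost surely, so $F(U_k)$ does. Taking expectations in (7) and summing shows that $\sum_k\|h(U_k)\|^2/(k+1)$ has finite mean, and so is almost surely finite.

Fix an outcome with both properties. Because $\sum1/k$ diverges, $h(U_k)\to0$ along a subsequence. Since $K$ is compact and $h$ is continuous on $K$, a further subsequence of $U_k$ converges to a root, which must be $\Lambda$. Hence $\lim F(U_k)=F(\Lambda)=\min F$. Every limit point of $(U_k)$ therefore minimizes $F$, and $U_k\to\Lambda$ by Lemma 4.

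The set $\Phi(Grass(p,n))$ is compact, so $\Lambda=\Phi(\mu)$ for some subspace $\mu$. By Lemma 1(a), $\Phi$ is injective and $F(\Phi(\mathcal Y))=4\,\mathbb E\,d_{Gr}^2(\mathcal Y,\mathcal X)$. Thus $\mu$ is the unique Fréchet expectation, and $d_{Gr}(M_k,\mu)=d(U_k,\Lambda)/\sqrt8\to0$ almost surely. ∎

### 2.4. The Finite Sample Case

The following contains [9, Theorem 3] under the radius hypothesis of Theorem 1, and allows unequal weights.

**Corollary 1.** *Let $\mathcal Y_1,\dots,\mathcal Y_N$ satisfy $\theta_{\max}(\mathcal O,\mathcal Y_j)<\pi/4$, and let $(w_j)$ be a probability vector. Draw samples independently, choosing $\mathcal Y_j$ with probability $w_j$. Then $M_k$ converges almost surely to the unique minimizer of $\sum_jw_j\,d_{Gr}^2(\cdot,\mathcal Y_j)$.*

*Proof.* Apply Theorem 1 to $P=\sum_jw_j\delta_{\mathcal Y_j}$. ∎

The bound cannot be relaxed to include $\pi/4$. Two perpendicular lines in $\mathbb R^2$ lie at distance $\pi/4$ from each of their two bisectors, and with equal weights both bisectors are FMs.

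## 3. Comparison with Earlier Proofs

The shortest complete route to [9, Theorem 1] that we know in the literature combines [2] with the descent argument of [3, 6]. It applies because the Grassmannian has sectional curvature at most $2$ and injectivity radius $\pi/2$. Its descent step is brief, and ours is the same. Most of its work lies in the geometric results on which that step depends. Table 1 shows what replaces them.

| Task | Route through [2, 3] | This paper |
|---|---|---|
| Input about $Grass(p,n)$ | Curvature and injectivity radius | Principal angles (Lemma 1) |
| Iterates stay in the domain | Convexity radius theorem | One integral (Lemma 2) |
| Only one critical point | Hessian and triangle comparison, then the Poincaré–Hopf theorem | One integral and a block matrix (Lemma 3) |
| It is the global minimizer | Reflection and triangle comparison | Reflection of eigenvalues (Lemma 4) |

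Table 1. Ingredients of the two proofs.

The CAT$(\kappa)$ proofs [7, 18] require one first to verify that the ball is a CAT$(\kappa)$ space, and then to develop further comparison inequalities. These general theories apply to many more spaces than our argument does, and [3, 7] also give rates.

The individual devices that we use have earlier sources.

- The map $\Phi$ is the classical Cartan embedding.
- Lemma 2 is known [13, Proposition 3.1]. Our proof uses the integral form of the geometric mean of matrices with positive Hermitian part, due to Drury [10] and, with weights, to Raïssouli, Moslehian and Furuichi [15]. The logarithmic counterpart is also studied in [15].
- Pushing a block triangular matrix to the boundary of a domain is how Helton, Klep and McCullough [12] prove that proper free maps are injective. Related uniqueness results for fixed points appear in [4].
- Reflections are used to locate means in [2, 8], and the Frobenius norm inequality in Lemma 4 is standard [5].

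What we believe to be new is the use of the block matrix argument for the Fréchet mean equation in Lemma 3, and the resulting proof of Theorem 1.

## 4. Conclusions

We have proved the consistency of GiFEE from principal angles, two scalar integrals and a nonnegative supermartingale. The proof (i) covers the full radius $\pi/4$ for all $p$ and $n$, (ii) establishes uniqueness of the Fréchet expectation along the way, and (iii) gives almost sure convergence. It also applies to supports reaching geodesic distance $r\sqrt{\min(p,n-p)}$ from the center, since only the largest principal angle is constrained.

## References

[1] P.-A. Absil, R. Mahony, and R. Sepulchre. Riemannian geometry of Grassmann manifolds with a view on algorithmic computation. *Acta Applicandae Mathematicae*, 80(2):199–220, 2004.

[2] B. Afsari. Riemannian $L^p$ center of mass: Existence, uniqueness, and convexity. *Proceedings of the AMS*, 139(2):655–673, 2011.

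[3] M. Arnaudon, C. Dombry, A. Phan, and L. Yang. Stochastic algorithms for computing means of probability measures. *Stochastic Processes and their Applications*, 122, 2012. arXiv:1106.5106.

[4] S. Belinschi and V. Vinnikov. Noncommutative hyperbolic metrics. arXiv:1707.09762, 2017.

[5] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[6] S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. *IEEE Transactions on Automatic Control*, 58(9), 2013. arXiv:1111.5280.

[7] Y. Boukhateb, V.-E. Brunel, and A. J. Stromme. Geometry and barycenters in large CAT$(\kappa)$ spaces. arXiv:2610.17909, 2026.

[8] S. R. Buss and J. P. Fillmore. Spherical averages and applications to spherical splines and interpolation. *ACM Transactions on Graphics*, 20(2):95–126, 2001.

[9] R. Chakraborty and B. C. Vemuri. Recursive Fréchet mean computation on the Grassmannian and its applications to computer vision. In *ICCV*, 2015.

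[10] S. Drury. Principal powers of matrices with positive definite real part. *Linear and Multilinear Algebra*, 63:296–301, 2015.

[11] A. Edelman, T. A. Arias, and S. T. Smith. The geometry of algorithms with orthogonality constraints. *SIMAX*, 20(2):303–353, 1998.

[12] J. W. Helton, I. Klep, and S. McCullough. Proper analytic free maps. *Journal of Functional Analysis*, 260, 2011. arXiv:1004.1381.

[13] M. Miglioli. Geometry of infinite dimensional unitary groups: convexity and fixed points. arXiv:2203.06315, 2022.

[14] S. Ohta and M. Pálfia. Discrete-time gradient flows and law of large numbers in Alexandrov spaces. *Calculus of Variations and PDE*, 54, 2015. arXiv:1402.1629.

[15] M. Raïssouli, M. S. Moslehian, and S. Furuichi. Relative entropy and Tsallis entropy of two accretive operators. *Comptes Rendus Mathématique*, 355:687–693, 2017.

[16] H. Salehian, R. Chakraborty, E. Ofori, D. Vaillancourt, and B. C. Vemuri. An efficient recursive estimator of the Fréchet mean on a hypersphere with applications to medical image analysis. In *Mathematical Foundations of Computational Anatomy*, 2015.

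[17] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338:357–390, 2003.

[18] T. Yokota. Law of large numbers in CAT(1)-spaces of small radii. *Calculus of Variations and PDE*, 57, 2018.
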